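# Subgame-Perfect Regret for Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Perturbed-Leader (FPL) for adversarial Markov Decision Processes (MDPs) never uses the initial state, so its regret bound holds from every state and step at once. We ask what this property costs. Consider $T$ episodes with known transition, full information, $S$ states and horizon $H$. For general learners it costs only a logarithmic factor: we give an efficient algorithm with regret $\tilde O(H\sqrt T)$ from every state and step. For learners that see the past only through the cumulative reward, such as FPL and Follow-the-Regularized-Leader, the cost is polynomial. Their optimal rate is $\tilde\Theta(H\min\{H^{1/2},S^{1/4}\}\sqrt T)$. If the map from cumulative reward to Markov policy is fixed and not random, the optimal rate is $\tilde\Theta(H^{3/2}\sqrt T)$, already with five states.

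## 1 Introduction

In an adversarial MDP the rewards change arbitrarily between episodes (Even-Dar et al., 2009). We study the case of known transition and full information. Wang & Dong (2020) bound the regret of FPL by $\tilde O(H^2\sqrt T)$, while the mirror descent method O-REPS attains the minimax rate $\tilde O(H\sqrt T)$ (Zimin & Neu, 2013).

These two guarantees differ in kind. O-REPS is built for one initial state. FPL runs value iteration, so its restriction to the last steps of an episode is again FPL, and its bound holds wherever the episode is entered. This is an online form of Bellman's principle, and we call the worst regret over all entry points the *subgame regret*. It is the relevant quantity when one policy, such as a routing table, serves users who start in different places. Can the minimax rate be attained from all entry points at once, and can an algorithm like FPL attain it?

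We show that the answers are yes and no (Table 1). The obstacle is a feature that FPL shares with O-REPS: both are *leader rules*, which choose a policy from the cumulative reward alone. For ordinary online linear optimization, regularized methods are essentially universal (Srebro et al., 2011). For subgame regret, forgetting the order of past rewards loses a polynomial factor, and storing $SH$ more numbers recovers it. Among leader rules, random perturbation is polynomially better than any fixed regularizer.

| Learners | From one initial state | From every state and step |
|---|---|---|
| Steady (fixed, non-random) leader rules | $H\sqrt T$ | $H^{3/2}\sqrt T$ (Theorems 1, 3) |
| All leader rules | $H\sqrt T$ | $H\min\{H^{1/2},S^{1/4}\}\sqrt T$ (Theorems 1, 2) |
| All learners | $H\sqrt T$ | $H\sqrt T$ (Theorem 4) |

**Table 1.** Optimal worst-case regret up to logarithmic factors, for $S\ge5$ and large $T$. The rates from one initial state are due to Zimin & Neu (2013).

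The best subgame regret we can extract from earlier work, without polynomial dependence on $S$, is $O(H^{3/2}\sqrt{T\ln A})$ for $A$ actions. It comes from the policy optimization method of Schlisselberg et al. (2026). The closest lower bound is that of Cohen & Hazan (2015), for the ordinary regret of FPL with log-concave noise. For game trees, Morrill et al. (2021) study a related requirement called observable sequential rationality. We know of no earlier study of optimal rates under such a requirement.

## 2 Preliminaries

**Markov Decision Process** The MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a known transition $p(s'|s,a)$. A *node* $z=(s,h)$ is a state in layer $h\in[H]$. A reward vector $r$ assigns a number $r(z,a)$ to each node and action. A policy is Markov: it gives a distribution $\pi(\cdot|z)$ at every node.

We write $V^\pi(z,r)$ for the expected reward of $\pi$ from $z$ to the end of the episode, and $Q^\pi(z,a,r)$ when the first action is $a$. Both are linear in $r$ and ignore the layers before $z$. Let $V^*(z,r)=\max_\pi V^\pi(z,r)$.

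**Adversarial MDP** Reward vectors $r_1,\dots,r_T$ with entries in $[0,1]$ are fixed in advance. In episode $t$ the learner chooses $\pi_t$, possibly at random, and then sees $r_t$. The subgame regret is
$$\mathrm{SRegret}(T):=\max_z\Big\{V^*(z,r_{1:T})-\mathbb E\sum_{t=1}^TV^{\pi_t}(z,r_t)\Big\}.$$
One policy must serve all $z$, so the learner cannot run a separate algorithm for each start.

**Leader rules** A learner is a *leader rule* if the law of $\pi_t$ is determined by $t$ and $r_{1:t-1}$. The dependence may be arbitrary, and may be tailored to the MDP and to $T$. This covers FPL with any reward-independent noise, and Follow-the-Regularized-Leader (FTRL) with any predetermined sequence of regularizers.

A leader rule is *steady* if $\pi_t=F(r_{1:t-1}-\frac{t-1}2)$ for a fixed, non-random map $F$ into policies. The policies themselves may be stochastic. FTRL over occupancy measures with a fixed regularizer, including O-REPS, is steady because it ignores a constant added to all rewards.

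**Notations** We write $r_{i:j}=\sum_{t=i}^jr_t$, and $\mathbb Pf(z,a)=\sum_{s'}p(s'|s,a)f(s',h+1)$ for $z=(s,h)$. Functions on layer $H+1$ are zero. The letters $c,C$ denote positive absolute constants.

## 3 Subgame Regret for Leader Rules

Algorithm 1 perturbs the cumulative reward and runs one pass of soft value iteration per episode. The noise in layer $h$ is scaled by $m_h$, the largest power of two dividing $h$.

> **Algorithm 1: Perturbed soft value iteration**
>
> Draw independent $Z(s,h)\sim\mathcal N(0,1)$ and set $r_0((s,h),a)=\sigma m_hZ(s,h)$.
>
> For $t=1,\dots,T$:
> 1. With $R=r_{0:t-1}$, compute from layer $H$ down to layer $1$
> $$\Phi_R(z)=\frac1\eta\ln\Big(\frac1A\sum_ae^{\eta(R(z,a)+\mathbb P\Phi_R(z,a))}\Big),\qquad \pi^R(a|z)\propto e^{\eta(R(z,a)+\mathbb P\Phi_R(z,a))}.$$
> 2. Play $\pi_t=\pi^R$ and observe $r_t$.

**Theorem 1.** *(a) With $\sigma=0$ and suitable $\eta$, Algorithm 1 is steady and $\mathrm{SRegret}(T)\le H^{3/2}\sqrt{T\ln(A)/2}$.*

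*(b) With suitable $\sigma$ and $\eta$,*
$$\mathrm{SRegret}(T)\le H\sqrt{T\ln A}+2H(1+\log_2H)\,(2S\ln 2S)^{1/4}\sqrt T.$$

Part (a) is included for completeness. Its algorithm is conditional-entropy regularization (Neu et al., 2017; Li & Tsuchiya, 2026), and its rate and variance argument are those of Schlisselberg et al. (2026). Part (b) combines Gaussian smoothing (Abernethy et al., 2014) with a dyadic decomposition in the spirit of tree aggregation (Dwork et al., 2010).

Our main result is that no leader rule does substantially better.

**Theorem 2.** *Let $H\ge4$, $S\ge C$ and $T\ge CH^7\ln A$. There is an MDP on which every leader rule has, for some reward sequence,*
$$\mathrm{SRegret}(T)\ge cH\min\{H^{1/2},S^{1/4}\}\sqrt T.$$
*If $S\ge CH^2A^2$, the bound can be raised to $cH^{3/2}\sqrt{T\ln A}$, which is tight up to a constant.*

**Theorem 3.** *Let $H\ge4$ and $T\ge CH^{11}$. There is a deterministic MDP with five states and two actions on which every steady leader rule has $\mathrm{SRegret}(T)\ge cH^{3/2}\sqrt T$ for some reward sequence.*

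Both proofs rest on one observation. A leader rule cannot tell that the cumulative reward is going around a cycle, so any loss on a cycle can be repeated. Its earnings from each node must therefore be almost independent of the route taken by the cumulative reward. We can then use a different route for each layer and add up the losses.

**Walks.** We use centered rewards $x_t=2r_t-1$, which doubles the regret. Suppose a leader rule has subgame regret at most $\rho$ on every sequence with $\|x_t\|_\infty\le1$. Let $\mu_t(X)$ be the law of $\pi_t$ when $x_{1:t-1}=X$. Let $\bar\mu(X)$ be its average over the window $I=\{\lfloor T/4\rfloor+1,\dots,\lfloor T/4\rfloor+\lfloor T/2\rfloor\}$.

A *walk* $\gamma$ is a sequence $0=X_0,X_1,X_2,\dots$ whose steps $x_j=X_j-X_{j-1}$ satisfy $\|x_j\|_\infty\le1$. Define its *gain* $g_z$ at node $z$ by
$$v_z(X,x)=\mathbb E_{\pi\sim\bar\mu(X)}V^\pi(z,x),\qquad g_z(\gamma)=\sum_jv_z(X_{j-1},x_j).$$
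A *run* is a stretch of consecutive equal steps.

**Lemma 1.** *Let $\ell$ be an integer with $4H\le\rho\le\ell\le T/16$, and put $\varepsilon=30H\ell^2/T$. Let $z=(s,h)$, and let $\gamma,\gamma'$ be walks of at most $\ell$ steps that both end at $X$.*

*(a) $g_z(\gamma)\ge V^*(z,X)-\rho-\varepsilon$.*

*(b) If the steps of $\gamma'$, restricted to layers $h,\dots,H$, form at most $P$ runs, then $g_z(\gamma)\ge g_z(\gamma')-\varepsilon-2HP$.*

*(c) If $\|Y\|_\infty\le\ell$ and $\|x\|_\infty\le1$, then $v_z(Y+x,x)-v_z(Y,x)\le12\rho/T$.*

**The hard MDP.** Let $b\ge1$ and let $n\ge2^b$ be a power of two. The actions are $\{\pm1\}^b$. Fix a surjective homomorphism $\chi=(\chi_1,\dots,\chi_b)$ from the additive group of the field $\mathbb F_n$ onto $\{\pm1\}^b$. There are $3n-1$ states:

- At a *fork* $u\in\mathbb F_n\setminus\{0\}$, action $a$ leads to a uniformly random gate in $B(u,a)=\{i:\chi(ui)=a\}$.
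- At a *gate* $i\in\mathbb F_n$, one designated action *exits* to sink $i$. Every other action *continues* to a uniformly random fork.
- Each *sink* $i\in\mathbb F_n$ is absorbing.

Fix an integer $1\le k\le H/4$ and set
$$\mathcal H=\{1,3,\dots,2k-1\},\quad\beta=\Big\lfloor\tfrac12\sqrt{T/(kb)}\Big\rfloor,\quad\Lambda=b\beta H,\quad M=k\Lambda,\quad\rho=M/20 .$$
We will show that this $\rho$, which is of order $H\sqrt{kbT}$, cannot be achieved. We assume from now on that
$$4M\le\ell\le T/16,\qquad2\varepsilon+2H(b+4)\le\Lambda/16.\tag{1}$$
This implies the hypothesis of Lemma 1, and also $\rho+\varepsilon<M/8$.

For a target action $\xi\in\{\pm1\}^b$ and a fork node $z=(u,h)$, the *local regret* of a walk is
$$\Delta_{u,h}(\gamma)=\sum_j\mathbb E_{\pi\sim\bar\mu(X_{j-1})}\big[Q^\pi(z,\xi,x_j)-V^\pi(z,x_j)\big].$$
For an integer $1\le K\le\ell$, the *target of height $K$* is the vector $X^*$ that equals $K$ on action $\xi$ at all forks in the layers of $\mathcal H$, and is zero elsewhere. We write $\mathbb E_u$ for the average over forks. The next lemma lets each node have its own route to the target.

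**Lemma 2.** *Fix $\xi$ and a target $X^*$. For each fork $u$ and $h\in\mathcal H$, let $\gamma_{u,h}$ be a walk to $X^*$ of at most $\ell$ steps. Suppose its steps, restricted to the layers after $h$, form at most $b+3$ runs. Then*
$$\sum_{h\in\mathcal H}\mathbb E_u\Delta_{u,h}(\gamma_{u,h})<3k\Lambda/16.$$

It remains to find costly routes. Fix $u$ and $h\in\mathcal H$. Let $e$ be the vector equal to $1$ on the exit actions in layer $h+1$ and zero elsewhere.

For $l\in[b]$, let $w_l$ give sink $i$ the total reward $\frac H2\xi_l\chi_l(ui)$, spread evenly over the last $\lceil H/2\rceil$ layers and equal across actions. It is zero elsewhere. Then $\|w_l\|_\infty\le1$, and every value under $w_l$ lies in $[-H/2,H/2]$. A trajectory that exits in layer $h+1$ collects the full sink reward. Put $W=\beta\sum_lw_l$.

**Lemma 3.** *Let $Y_0,\dots,Y_M$ be a walk that does not depend on $\xi$ and whose steps agree with $e$ in the layers after $h$. Draw $\xi\in\{\pm1\}^b$ and $\lambda\in\{0,\dots,M-1\}$ uniformly and independently. From $Y_\lambda$, take $\beta$ steps $w_1$, then $\beta$ steps $w_2$, and so on up to $w_b$. These steps contribute at least $\Lambda/4$ to $\Delta_{u,h}$ in expectation.*

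We call these $b\beta$ steps the *probe*. To contradict Lemma 2, we must reach the probe and then go on to $X^*$ while giving back at most $\Lambda/16$.

For a steady rule we know the policy, so we can keep the actions at $(u,h)$ exactly tied on the way. For a random policy this is impossible, and the transition does the work instead. For every policy, the blocks $B(u,a)$ of a typical fork have nearly equal values once $n\gg(k2^b)^2$. This requirement is the source of $S^{1/4}$. Appendices F and G give the details.

The two lower bounds also show that correlation across layers matters. On five states, Algorithm 1 has subgame regret $O(H\log H\sqrt T)$. Replacing its random policy by the Markov policy with the same action marginals makes it steady, and its subgame regret becomes $\Omega(H^{3/2}\sqrt T)$.

## 4 Subgame Regret for General Learners

A learner can detect a losing cycle if it records what it has earned. Algorithm 2 stores $G_t(z)=\sum_{\tau\le t}V^{\pi_\tau}(z,r_\tau)$ for every node.

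Let $\mathcal K$ be the set of pairs $(\nu,q)$ in which $\nu$ is a distribution over nodes and $q\ge0$ satisfies
$$\sum_aq((s,h),a)=\nu(s,h)+\sum_{s',a'}p(s|s',a')\,q((s',h-1),a'),$$
with $q=0$ in layer $0$. Thus $q$ is the occupancy measure of a trajectory that enters at a node drawn from $\nu$. Put
$$\psi(\nu,q)=H\sum_z\nu(z)\ln\nu(z)+\sum_{z,a}q(z,a)\ln q(z,a).$$

> **Algorithm 2: O-REPS with entry fees**
>
> For $t=1,\dots,T$:
> 1. Let $(\nu_t,q_t)$ maximize $\langle q,r_{1:t-1}\rangle-\langle\nu,G_{t-1}\rangle-\psi(\nu,q)/\eta$ over $\mathcal K$.
> 2. Play $\pi_t(a|z)\propto q_t(z,a)$, arbitrarily where $q_t(z,\cdot)=0$.
> 3. Observe $r_t$ and compute $G_t$ by policy evaluation.

**Theorem 4.** *With $\eta=\sqrt{\ln(2SAH)/T}$, Algorithm 2 has $\mathrm{SRegret}(T)\le4H\sqrt{T\ln(2SAH)}$.*

The algorithm simulates a player who may enter anywhere but pays the learner's own value as a fee. Making the player's payoff vanish identically is a device from approachability and sleeping experts (Blackwell, 1956; Blum & Mansour, 2007).

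*Proof.* Algorithm 2 is FTRL on $\mathcal K$ for the linear payoffs
$$U_t(\nu,q)=\langle q,r_t\rangle-\sum_z\nu(z)V^{\pi_t}(z,r_t).$$
Let $q^\pi_z$ be the occupancy measure of $\pi$ started at $z$. By induction over layers, the flow equations give $q_t=\sum_z\nu_t(z)q_z^{\pi_t}$. Hence $U_t(\nu_t,q_t)=0$. On the other hand, $(\delta_z,q_z^\pi)\in\mathcal K$ and
$$\sum_tU_t(\delta_z,q^\pi_z)=V^\pi(z,r_{1:T})-\sum_tV^{\pi_t}(z,r_t).$$
So the subgame regret is at most the regret of FTRL.

Each layer $q_h$ of $q$ has mass at most one. On nonnegative vectors in $\mathbb R^d$ of mass at most one, $\sum_iy_i\ln y_i$ is $1$-strongly convex in $\ell_1$ and takes values in $[-\ln(d+1),0]$. Therefore $\psi$ has range at most $2H\ln(2SAH)$ and is $1$-strongly convex in the norm $(H\|\nu\|_1^2+\sum_h\|q_h\|_1^2)^{1/2}$.

The squared dual norm of $U_t$ is at most $H^2/H+H=2H$. Fact 2 bounds the regret by $2H\ln(2SAH)/\eta+2\eta HT$, which is the claim. ∎

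The bound is optimal up to its logarithm, since $\Omega(H\sqrt T)$ is unavoidable from a single start. Each episode needs one convex program of the same order of size as in O-REPS.

Schlisselberg et al. (2026) ask whether a learner computed backward, layer by layer, can attain $\tilde O(H\sqrt T)$. We do not settle that question, because Algorithm 2 is not of this type. Theorem 2 shows that such a learner cannot be a leader rule if its guarantee holds from every node.

## References

Abernethy, J., Chen, Y., and Vaughan, J. W. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 2013.

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

Blum, A. and Mansour, Y. From external to internal regret. *JMLR*, 2007.

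Carter, J. L. and Wegman, M. N. Universal classes of hash functions. *JCSS*, 1979.

Cohen, A. and Hazan, T. Following the perturbed leader for online structured learning. *ICML*, 2015.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. Differential privacy under continual observation. *STOC*, 2010.

Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Li, M. and Tsuchiya, T. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

Morrill, D., D'Orazio, R., Sarfati, R., Lanctot, M., Wright, J., Greenwald, A., and Bowling, M. Hindsight and sequential rationality of correlated play. *AAAI*, 2021.

Neu, G., Jonsson, A., and Gómez, V. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

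Schlisselberg, O., Cohen, A., and Mansour, Y. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

Shalev-Shwartz, S. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NeurIPS*, 2011.

Wang, Y. and Dong, K. Refined analysis of FPL for adversarial Markov decision processes. arXiv:2008.09251, 2020.

Zimin, A. and Neu, G. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## A Some Basic Facts

**Fact 1** (Kakade & Langford, 2002). *If $(z_h,a_h)$ is the trajectory of $\pi'$ from $z$, then*
$$V^{\pi'}(z,r)-V^\pi(z,r)=\mathbb E\sum_h\big[Q^\pi(z_h,a_h,r)-V^\pi(z_h,r)\big].$$

**Fact 2** (Shalev-Shwartz, 2012, Theorem 2.11). *Let $\psi$ be continuous and $1$-strongly convex in some norm on a compact convex set, with range at most $D$. On every sequence of $T$ linear payoffs of dual norm at most $L$, FTRL with regularizer $\psi/\eta$ has regret at most $D/\eta+\eta L^2T$.*

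**Fact 3.** *The soft value $\Phi_R(z)$ is convex in $R$, and $V^*(z,R)-H\ln(A)/\eta\le\Phi_R(z)\le V^*(z,R)$. Its derivative in direction $r$ is $V^{\pi^R}(z,r)$. If $r$ has entries in $[0,1]$, its second derivative in that direction is at most $\eta H^2/4$.*

*Proof.* The soft maximum in Algorithm 1 is convex and increasing, and lies below the maximum by at most $\ln(A)/\eta$. Backward induction gives the first two claims. Differentiating the recursion in direction $r$ gives, with $a\sim\pi^R(\cdot|z)$,
$$\Phi'(z)=\mathbb E_a[r(z,a)+\mathbb P\Phi'(z,a)],\qquad\Phi''(z)=\mathbb E_a\mathbb P\Phi''(z,a)+\eta\,\mathrm{Var}_a\,Q^{\pi^R}(z,a,r).$$
The first is the Bellman equation of $\pi^R$. By the second, $\Phi''/\eta$ is the expected sum of the action variances along a trajectory. By the law of total variance, this is at most the variance of the return, and so at most $H^2/4$. ∎

The last fact is the usual second-moment bound for universal hashing (Carter & Wegman, 1979).

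**Fact 4.** *Let $(y_i)_{i\in\mathbb F_n}$ lie in an interval of length $D$, and let $y(u,a)$ be their mean over $B(u,a)$. Then*
$$\mathbb E_u\big[\max_ay(u,a)-\min_ay(u,a)\big]\le2^bD/\sqrt n.$$

*Proof.* We may assume $\sum_iy_i=0$, so that $\sum_iy_i^2\le nD^2/4$. For $i\ne i'$, the product $u(i-i')$ is uniform on the nonzero elements. Hence all such pairs share a block with the same probability $\alpha$. Each block has size $n/2^b$, so
$$\mathbb E_u\sum_ay(u,a)^2=\frac{4^b}{n^2}(1-\alpha)\sum_iy_i^2\le\frac{4^bD^2}{4n}.$$
The maximum minus the minimum is at most $2(\sum_ay(u,a)^2)^{1/2}$. Jensen's inequality finishes the proof. ∎

## B Proof of Theorem 1

Fix $z$ and write $\Phi(R)=\Phi_R(z)$. Let $J=1+\lfloor\log_2H\rfloor$. Each value $2^j$ occurs at most $H/2^j$ times among $m_1,\dots,m_H$, so $\sum_hm_h\le HJ$. Define
$$D_t=\Phi(r_{0:t})-\Phi(r_{0:t-1})-V^{\pi_t}(z,r_t).$$

By Jensen's inequality and Fact 3, $\mathbb E\Phi(r_{0:T})\ge V^*(z,r_{1:T})-H\ln(A)/\eta$. Also
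$$\mathbb E\Phi(r_0)\le\sum_h\sigma m_h\,\mathbb E\max_s|Z(s,h)|\le\sigma HJ\sqrt{2\ln2S}.$$
By telescoping, the regret from $z$ is at most
$$\frac{H\ln A}\eta+\sigma HJ\sqrt{2\ln2S}+\sum_t\mathbb ED_t.\tag{2}$$

**(a)** Fact 3 gives $D_t\le\eta H^2/8$. Take $\sigma=0$ and $\eta=\sqrt{8\ln(A)/(HT)}$ in (2). The rule is steady because adding a constant to $R$ does not change $\pi^R$.

**(b)** Write $R=r_{0:t-1}$. Let $r^h$ be the part of $r_t$ in layer $h$, and $r^{\ge h}$ its part in layers $h,\dots,H$. Put $f_h(X)=V^{\pi^X}(z,r^h)\in[0,1]$. This depends only on the policy in layers up to $h$. Convexity gives $\Phi(R+r^{\ge h})-\Phi(R+r^{\ge h+1})\le f_h(R+r^{\ge h})$, so
$$D_t\le\sum_h\big[f_h(R+r^{\ge h})-f_h(R)\big].$$

Fix $h$. Cut the layers after $h$ into intervals starting at $h_1=h+1$ and $h_{j+1}=h_j+m_{h_j}$. Since $m_{h_{j+1}}\ge2m_{h_j}$, there are at most $J$ intervals. We add $r_t$ to $R$ one interval at a time.

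For the interval starting at $h_j$, condition on all noise outside layer $h_j$. The policy before layer $h_j$ depends on the later rewards only through the vector of soft values in layer $h_j$. This vector is Gaussian with covariance $\sigma^2m_{h_j}^2I$.

By Fact 3, adding the interval moves each coordinate of its mean by at most $m_{h_j}$. By Pinsker's inequality, its law moves by at most $\sqrt S/(2\sigma)$ in total variation. So $\mathbb Ef_h$ changes by at most that amount.

Finally we add $r^h$. Write
$$f_h=\sum_sd(s)\sum_a\pi(a|s,h)\,r_t((s,h),a),$$
where $d(s)$ is the probability of visiting $(s,h)$ from $z$. Each inner sum does not depend on $Z(\cdot,h)$. It changes by at most $\eta/4$, because its derivative in direction $r^h$ is $\eta$ times the variance of a $[0,1]$ variable. With the inner sums held fixed, the Gaussian argument in layer $h$ bounds the effect of changing $d$ by $\sqrt S/(2\sigma)$.

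Since $J+1\le2J$, we obtain $\mathbb ED_t\le H\eta/4+HJ\sqrt S/\sigma$. Take $\eta=2\sqrt{\ln(A)/T}$ and $\sigma=\sqrt T\,(S/(2\ln2S))^{1/4}$ in (2). ∎

## C Proof of Lemma 1

The lemma is an approximate form of the path independence used in market making (Abernethy et al., 2013). Let $N=|I|\ge T/3$. Each sequence below is zero in all episodes not mentioned. The regret bound $\rho$ holds for every sequence, and hence on average over a random one.

**(a)** Play the steps of $\gamma$ consecutively, starting at a uniformly random episode of $I$. The time of step $j$ is within total variation $(j-1)/N$ of uniform on $I$. So the learner's expected total value from $z$ differs from $g_z(\gamma)$ by at most
$$\sum_{j\le\ell}2H(j-1)/N\le H\ell^2/N\le\varepsilon.$$
That total is at least $V^*(z,X)-\rho$.

**Cycles.** Let $\omega$ be a cycle of $1\le L\le2\ell$ steps of sup norm at most one, from $Y$ back to $Y$, where $\|Y\|_\infty\le\ell$. Define its gain by the same formula as for a walk.

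Play $Y/\ell$ in episodes $1,\dots,\ell$. The learner earns at most $V^*(z,Y)$ there. Draw $\phi$ uniformly from $\{0,\dots,L-1\}$. From episode $\min I-\phi$ on, repeat $\omega$, stopping at the end of the copy that covers episode $\max I$. Since $\ell\le T/16$, these two phases are disjoint and fit within $T$ episodes.

In each episode of $I$, the position on the cycle is uniform. So the learner earns $Ng_z(\omega)/L$ in expectation during $I$. It earns at most $2LH$ on the cycle steps outside $I$. The final cumulative reward is $Y$, and the regret bound gives
$$g_z(\omega)\ge-L(\rho+2LH)/N.\tag{3}$$

**(b)** Let $\omega$ be $\gamma$ followed by $\gamma'$ in reverse. By (3) and $\rho\le\ell$, we have $g_z(\omega)\ge-10H\ell^2/N\ge-\varepsilon$.

Consider a run of $\gamma'$ from $X_i$ to $X_{i'}$ with restricted step $x$. Its forward and reverse gains sum to
$$\sum_{j=i+1}^{i'}\big[v_z(X_{j-1},x)-v_z(X_j,x)\big]=v_z(X_i,x)-v_z(X_{i'},x)\le2H.$$
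Hence $g_z(\omega)\le g_z(\gamma)-g_z(\gamma')+2HP$, which proves (b).

**(c)** Apply (3) to the cycle $Y,\,Y+x,\,Y$. Its gain is $v_z(Y,x)-v_z(Y+x,x)$, and $2(\rho+4H)/N\le12\rho/T$. ∎

## D Proof of Lemma 2

Let $\gamma^*$ consist of $K$ steps $x=X^*/K$. Let $\pi^\xi$ play $\xi$ at forks and continue at gates. Started from a uniform fork in layer $1$, it is at a uniform fork in every odd layer.

Apply Fact 1 to $\pi^\xi$, any policy $\pi$, and the reward $x$. At a gate, exiting has $Q$-value zero and all continuing actions have the same nonnegative $Q$-value. So the gate terms are nonnegative. All terms after layer $2k-1$ vanish. Averaging over $\pi$, summing along $\gamma^*$ and using Lemma 1(a), we get
$$\sum_{h\in\mathcal H}\mathbb E_u\Delta_{u,h}(\gamma^*)\le\mathbb E_u\big[V^{\pi^\xi}((u,1),X^*)-g_{(u,1)}(\gamma^*)\big]\le\rho+\varepsilon<\frac{k\Lambda}8.$$

For any walk $\gamma$ ending at $X^*$, the Bellman equation gives
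$$\Delta_{u,h}(\gamma)=K+\frac1{|B(u,\xi)|}\sum_{i\in B(u,\xi)}g_{(i,h+1)}(\gamma)-g_{(u,h)}(\gamma).$$
By Lemma 1(b),
$$g_{(i,h+1)}(\gamma_{u,h})\le g_{(i,h+1)}(\gamma^*)+\varepsilon+2H(b+3),\qquad g_{(u,h)}(\gamma_{u,h})\ge g_{(u,h)}(\gamma^*)-\varepsilon-2H.$$
With (1), these give $\Delta_{u,h}(\gamma_{u,h})\le\Delta_{u,h}(\gamma^*)+\Lambda/16$. Averaging over $u$ and summing over the $k$ layers proves the lemma. ∎

## E Proof of Lemma 3

We bound the $Q$ terms and the $V$ terms of the probe separately.

**The $Q$ terms.** Fix $\xi$, a gate $i\in B(u,\xi)$ and $0\le j<b\beta$. Let $z'=(i,h+1)$, and let $W_j$ be the sum of the first $j$ probe steps. Exiting at $z'$ earns exactly $H/2$ on every probe step, and no policy earns more. Note that $v_{z'}(X,e)$ is the probability of exiting at $z'$ under $\bar\mu(X)$.

Consider the walk from $0$ that takes the first $j$ probe steps and then the $M$ steps of $Y$. It has at most $2M\le\ell$ steps. At its endpoint, exiting has value $jH/2+M$. Its gain at $z'$ is at most $jH/2+\sum_{\lambda<M}v_{z'}(W_j+Y_\lambda,e)$. Lemma 1(a) therefore gives
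$$\mathbb E_\lambda\big[1-v_{z'}(Y_\lambda+W_j,e)\big]\le(\rho+\varepsilon)/M\le1/8.$$

Continuing earns at least $-H/2$ on a probe step. So the expected value at $z'$ of probe step $j+1$ is at least $H/2-H/8$. The probe has no reward at forks. Averaging over $i$ and summing over $j$, the $Q$ terms total at least $3b\beta H/8=3\Lambda/8$ in expectation.

**The $V$ terms.** Let $z=(u,h)$, and let $X$ be the point where the $l$-th run of the probe begins. By Lemma 1(c), this run contributes
$$\sum_{j<\beta}v_z(X+jw_l,w_l)\le\beta\,v_z(X,w_l)+6\rho\beta^2/T.$$
The point $X$ depends only on $\lambda,\xi_1,\dots,\xi_{l-1}$, whereas $w_l$ is $\xi_l$ times a fixed vector. So the first term has mean zero. Since $\beta^2\le T/(4kb)$, the $V$ terms total at most
$$6b\rho\beta^2/T\le3\rho/(2k)\le\Lambda/8$$
in expectation. Subtracting proves the lemma. ∎

## F Proof of Theorem 2

Take $\ell=4M$ and assume $n\ge(48k2^b)^2$. Since $M^2\le kbH^2T/4$, we have $\varepsilon\le120kbH^3$. So (1) holds once $T\ge CH^4k^3b$.

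Suppose a leader rule has subgame regret at most $\rho$ on centered rewards. Let $X^*$ be the target of height $\Lambda$, and let $X^*_h$ be its part in layer $h$. Draw $\xi$ and $\lambda$ as in Lemma 3. The walk $\gamma_{u,h}$ has four legs:

1. Take $\lambda$ steps $e$.
2. Run the probe, arriving at $\lambda e+W$.
3. Take $\Lambda$ steps $(X^*_h-W)/\Lambda$, arriving at $\lambda e+X^*_h$.
4. Take $M$ steps $(X^*-X^*_h-\lambda e)/M$, arriving at $X^*$.

The vectors $X^*$, $W$ and $e$ have disjoint supports, so every step has sup norm at most one. There are at most $4M$ steps and at most $b+3$ runs.

Leg 2 contributes at least $\Lambda/4$ to $\Delta_{u,h}$ in expectation, by Lemma 3.

On leg 3, under every policy, action $\xi$ at $(u,h)$ has $Q$-value at least $1/2$ and every other action has $Q$-value at most $1/2$. So this leg contributes a nonnegative amount.

On legs 1 and 4, neither the points nor the steps depend on $u$, and the steps vanish in layer $h$. For such a step $x$ and any policy $\pi$, put $y_i=V^\pi((i,h+1),x)$. Then $Q^\pi((u,h),a,x)=y(u,a)$, and $V^\pi((u,h),x)$ is a convex combination of these numbers. The $y_i$ lie in $[0,1]$ on leg 1 and in $[-1,1]$ on leg 4. By Fact 4, the two legs contribute on average over $u$ at least
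$$-3M2^b/\sqrt n\ge-\Lambda/16.$$

Thus $\mathbb E_{\xi,\lambda}\mathbb E_u\Delta_{u,h}(\gamma_{u,h})\ge3\Lambda/16$ for each $h\in\mathcal H$. This contradicts Lemma 2, which holds for every $\xi$ and $\lambda$. In the original scale, some reward sequence therefore gives
$$\mathrm{SRegret}(T)>\rho/2\ge H\sqrt{kbT}/160.$$

It remains to choose the parameters. Let $n$ be the largest power of two with $3n-1\le S$, so that $n>S/6$.

- For the first claim, take $b=1$ and $k=\lfloor\min\{H/4,\sqrt n/96\}\rfloor$.
- For the second claim, take $b=\lfloor\log_2A\rfloor$ and $k=\lfloor H/4\rfloor$.

To reach exactly $S$ states and $A$ actions, add isolated absorbing states with reward $1/2$, and add copies of one action with the same transitions and rewards. Merging the copies turns a leader rule on the padded MDP into one on the hard MDP, without increasing its subgame regret. Tightness in the second claim is Theorem 1(a). ∎

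## G Proof of Theorem 3

Take $n=2$, $b=1$, $k=\lfloor H/4\rfloor$ and $\ell=9kM$. The MDP is deterministic, with one fork $u$, two gates and two sinks. Now $\varepsilon\le610k^3H^3$, so (1) holds for $T\ge CH^{11}$.

Suppose a steady rule has subgame regret at most $\rho$ on centered rewards. Then $\bar\mu(X)$ is concentrated on a single policy. Let $X^*$ be the target of height $2M$. Fix $h\in\mathcal H$, and let $z_a$ be the gate node reached from $z=(u,h)$ by action $a$.

To *balance* a step $x$ taken at the point $X$, replace its entries at $z$ by $x(z,a)=-v_{z_a}(X,x)$. Both $Q$-values at $z$ are then zero under the policy played at $X$. So a balanced step contributes nothing to $\Delta_{u,h}$.

Draw $\xi$ and $\lambda$ as before. The walk $\gamma$ has four legs:

1. Take $\lambda$ balanced steps $e$.
2. Run the probe.
3. Take $2kM$ balanced steps $(X^*-X^*_h-\lambda e-W)/(2kM)$.
4. Take $5kM$ equal steps supported on $(z,\cdot)$, ending at $X^*$.

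We first check that this is a walk. The gate values of a step on leg 1 lie in $[0,1]$. On leg 3 their absolute value is at most
$$\frac{2(k-1)M+M+\Lambda/2}{2kM}\le1.$$
So the balanced steps have sup norm at most one. Let $\theta_a$ be the entry at $(z,a)$ after leg 3. Then $|\theta_a|\le3kM$, so leg 4 is feasible. The walk has at most $9kM$ steps, and at most four runs in the layers after $h$.

Legs 1 and 3 contribute zero. The walk made of $M$ balanced steps $e$ does not depend on $\xi$. So Lemma 3 applies, and leg 2 contributes at least $\Lambda/4$ in expectation.

Leg 4 contributes a nonnegative amount provided $2M-\theta_\xi\ge-\theta_{-\xi}$, which we now verify. By construction, $\theta_a$ equals $-g_{z_a}(\gamma)$ plus the gain of the probe at $z_a$. The latter has absolute value at most $\Lambda/2$.

Both gates have the same optimal value $V^\circ$ under $X^*$. The straight walk $\gamma^*$ of Appendix D has gain at most $V^\circ$ at either gate. Lemma 1(a) and (b) give
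$$V^\circ-\rho-\varepsilon\le g_{z_a}(\gamma)\le V^\circ+\varepsilon+8H.$$
Hence, by (1),
$$|\theta_\xi-\theta_{-\xi}|\le\rho+2\varepsilon+8H+\Lambda\le2M.$$

Thus $\mathbb E_{\xi,\lambda}\Delta_{u,h}(\gamma)\ge\Lambda/4$ for each $h\in\mathcal H$, contradicting Lemma 2. Some reward sequence therefore gives
$$\mathrm{SRegret}(T)>\rho/2\ge H\sqrt{kT}/160\ge cH^{3/2}\sqrt T.\qquad∎$$
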